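# Reusable Differentially Private Releases for Propensity-Weighted Causal Effects: The Minimax Cost of Choosing the Weights Afterwards

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) causal workload is released once so that analysts can choose their estimands later. We determine what this freedom costs for subgroup treatment effects weighted by a function of the propensity score. We assume $p\ge8$ covariate cells, bounded outcomes, a fixed propensity clipping level, $\varepsilon\le1$, $n\ge4p/\varepsilon$ records and $\delta\le1/(40n)$. Error is the root-mean-square distance of each answer from the non-private estimate, scaled by the mass of the target population.

For Lipschitz weights, the minimax error over all $(\varepsilon,\delta)$-DP releases is of order $\min\{p^{2/3},\sqrt{p/\varepsilon}\}/(n\varepsilon)$. We find the rate up to constants for every Hölder smoothness $\beta\in[1,2]$. There is a transition at $\beta=3/2$, above which all weights together cost no more than unweighted subgroup effects. One pure-DP mechanism attains every rate. In contrast, plug-in weighting on any DP synthetic table has error $\Omega(p/(n\varepsilon))$, and any post-processing of the Gaussian causal workload has that error up to logarithms.

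## 1 Introduction

A data holder rarely knows which causal questions a private release will be used to answer. Asiaee and Aryan (2026) address this with a *causal workload* of treatment-arm masses and outcome moments. The workload is measured once with Gaussian noise, then plugged into an estimator or converted into synthetic records. Their case for this design is reuse: one release serves the average treatment effect (ATE), the effect on the treated (ATT), and subgroup effects. For partition features with $p$ cells, their bound on the privacy error is at best of order $p/(n\varepsilon)$, and they leave lower bounds open.

These estimands belong to a larger family. An analyst selects a subgroup and reweights it by a function of the propensity score, often after inspecting overlap. We study the following question:

> *How accurate can one private release be if the subgroup and the propensity weights are chosen after it is published?*

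**Key idea: measure the propensity below the noise level.** Noisy counts locate a cell's propensity within a window. A weight function can vary inside that window, and the resulting biases add across cells. We therefore also measure hat functions on the window, at one random resolution per cell. The same hat functions give a matching lower bound: every private mechanism is nearly blind to some signed combination of them.

**Why not announce the weights?** If the weight is known in advance, adding Laplace noise to each cell's weighted contribution answers every subgroup with error $O(\sqrt p/(n\varepsilon))$. Our results identify the extra factor paid when the weight is not known.

**Our contributions.** Under the conditions in the abstract:

1. We give a pure-DP release that serves all weights of smoothness $\beta\in[1,2]$ without knowing $\beta$ (Theorem 1).
2. We prove that no $(\varepsilon,\delta)$-DP release improves on it by more than a constant factor (Theorem 2).
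3. We prove lower bounds for plug-in analysis of synthetic data and for all post-processings of the Gaussian or Laplace workload (Theorem 3).

Table 1 summarizes the Lipschitz case. Appendix A contains all proofs.

**Table 1.** Worst-case error for Lipschitz weights, in units of $1/(n\varepsilon)$.

| Release and analysis | Error |
|---|---|
| Any DP synthetic table, plug-in weighting | $\Omega(p)$ |
| Gaussian workload, any post-processing | $\Omega(p/\log p)$ |
| Laplace workload, any post-processing | $\Omega(\min\{p^{3/4},\sqrt p/\varepsilon\})$ |
| **Optimal release** | $\Theta(\min\{p^{2/3},\sqrt{p/\varepsilon}\})$ |
| Weight announced in advance | $O(\sqrt p)$ |

## 2 Related Work

**Weighted effects under DP.** Propensity-weighted target populations were systematized by Li, Morgan and Zaslavsky (2018). Direct DP estimators, such as those of Ohnishi and Awan (2024) and Stewardson, White and Groce (2026), know the estimand when they access the data. Asiaee and Aryan (2026) is the closest work on reuse, and our target is the weighted version of their clipped inverse-propensity moment map.

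**Debiasing noisy counts.** Calmon et al. (2025) debias smooth functions of Laplace-noised statistics. Hillebrand et al. (2026), extending Ghazi et al. (2022), debias general functions of a discrete-Laplace histogram. Applied cell by cell to binary outcomes, this gives error $\sqrt p\,\mathrm{poly}(1/\varepsilon)/n$, so the $\sqrt p$ upper bound at constant $\varepsilon$ is not new. We find the optimal joint dependence on $p$ and $\varepsilon$. Theorem 3(c) shows that, for Lipschitz weights, no post-processing of the Laplace workload attains it.

**Smooth queries.** Boedihardjo, Strohmer and Vershynin (2024) and Ding, He and Zhu (2026) privately preserve averages of Lipschitz or smooth functions of individual records. Our weights act on a ratio of cell counts, so the queries are nonlinear in the data. Adding noise to multiresolution coefficients is standard (Xiao, Wang and Gehrke, 2011).

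**Lower-bound techniques.** Averaging a chi-square divergence over random signs is familiar from local privacy (Duchi, Jordan and Wainwright, 2018; Acharya, Canonne and Tyagi, 2020). Here the curator is unrestricted, and a random subgroup makes information add across cells. Theorem 3(a) adapts the nonnegativity argument of Abowd et al. (2021). Theorem 3(b) uses moment matching, as in Cai and Low (2011) and, for the non-private ATE, Zeng et al. (2024).

## 3 Problem Setup

A dataset $D$ has $n$ records $(X,T,Y)\in[p]\times\{0,1\}\times[-1,1]$. Neighboring datasets differ by replacing one record. In cell $j$ and arm $t$, let $n_{tj}$ be the count and $r_{tj}$ the outcome sum, and put $s_j=n_{0j}+n_{1j}$. Divided by $n$, the numbers $(n_{tj},r_{tj})$ form the causal workload. For a distribution, we use their expected values in a sample of size $n$.

Fix $\eta\in(0,1/4]$. Let $e(n_0,n_1)$ be $n_1/(n_0+n_1)$ clipped to $[\eta,1-\eta]$, with $e(0,0)=1/2$, and write $e_j=e(n_{0j},n_{1j})$. A *query* is a subgroup $G\subseteq[p]$ and a weight $\omega:[0,1]\to[0,1]$. Its answer is $\tau_{\omega,G}=N/M$, where

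$$
N=\frac1n\sum_{j\in G}\omega(e_j)\Big(\frac{r_{1j}}{e_j}-\frac{r_{0j}}{1-e_j}\Big),\qquad M=\frac1n\sum_{j\in G}\omega(e_j)s_j ,
$$

and $0/0=0$. Since $n_{1j}/e_j+n_{0j}/(1-e_j)\le2s_j$, we have $|\tau_{\omega,G}|\le2$. For an unconfounded population with propensities in $[\eta,1-\eta]$, this is the weighted ATE in $G$.

Let $\Omega_1$ contain the 1-Lipschitz weights. For $1<\beta\le2$, let $\Omega_\beta$ contain those that are also differentiable with $|\omega'(a)-\omega'(b)|\le|a-b|^{\beta-1}$. The ATE weight $1$, the ATT weight $e$ and the overlap weight $e(1-e)/2$ lie in $\Omega_2$. The matching weight $\min\{e,1-e\}$ lies in $\Omega_1$.

**Definition 1 (Reuse risk).** A procedure consists of a release and, for each query, an estimate $\widehat\tau_{\omega,G}$ computed from the release. Its risk is

$$
R=\sup_{D,\;G,\;\omega\in\Omega_\beta}M\cdot\big\{\mathbb E(\widehat\tau_{\omega,G}-\tau_{\omega,G}(D))^2\big\}^{1/2}.
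$$

Let $\mathcal R_\beta$ be the infimum of $R$ over procedures whose release is $(\varepsilon,\delta)$-DP.

This is the privacy term in the error decomposition of Asiaee and Aryan. The factor $M$ keeps very small target populations from dominating the supremum.

**Assumption 1.** $p\ge8$, $0<\varepsilon\le1$, $n\ge4p/\varepsilon$ and $0\le\delta\le1/(40n)$.

Constants hidden by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\eta$ and $\beta$. Define

$$
m=\min\{p^{1/3},1/\varepsilon\},\qquad L=\lfloor\log_2m\rfloor,\qquad \Gamma_\beta=\sum_{\ell=0}^L2^{\ell(3/2-\beta)}.
$$

## 4 Localized Hat Measurements

### 4.1 Hat Functions

For $\ell\ge0$, $0\le i<2^\ell$ and $F:[0,1]\to\mathbb R$, put

$$
\Lambda_{\ell i}(x)=\big(1-|2^{\ell+1}x-2i-1|\big)_+,\qquad
d_{\ell i}F=F\Big(\frac{i+1/2}{2^\ell}\Big)-\frac12F\Big(\frac i{2^\ell}\Big)-\frac12F\Big(\frac{i+1}{2^\ell}\Big).
$$

The Faber–Schauder partial sum

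$$
F_J(x)=F(0)+\{F(1)-F(0)\}x+\sum_{\ell\le J}\sum_i(d_{\ell i}F)\Lambda_{\ell i}(x)
$$

is the piecewise-linear interpolant of $F$ at the multiples of $2^{-J-1}$.

### 4.2 Private Measurement

Set $\nu=80/\varepsilon$. Take $J=L$ if $p^{1/3}\le1/\varepsilon$, and $J=\lceil\log_2\sqrt p\rceil$ otherwise. Define a distribution on $\{0,\dots,J\}$ by

$$
\varpi_\ell\propto\frac1{(1+\ell)^2}+\frac1{(1+|\ell-L|)^2}+\frac{\mathbf 1\{\ell\le L\}}{L+1}.
$$

The normalizing sum is at most 6. Below, $\mathrm{Lap}(b)$ is fresh Laplace noise of scale $b$.

**Algorithm 1 (Hat release).** Run independently in each cell, with the index $j$ suppressed.

1. Release $\tilde n_0,\tilde n_1,\tilde r_0,\tilde r_1$ and a second copy $\tilde n_0',\tilde n_1'$, each equal to its true value plus $\mathrm{Lap}(\nu)$.
2. From these, compute $\tilde e=e(\tilde n_0^+,\tilde n_1^+)$ and $\tilde e'=e(\tilde n_0'^+,\tilde n_1'^+)$, where $+$ denotes the positive part. Define a window $[e_0,e_0+\rho]$ by
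$$S=\tilde n_0^++\tilde n_1^++\nu,\qquad\rho=\min\{1-2\eta,\,4\nu/S\},\qquad e_0=\mathrm{clip}(\tilde e-\rho/2,\ \eta,\ 1-\eta-\rho).$$
3. Compute the confidential quantities
$$\kappa=|\tilde n_0-n_0|+|\tilde n_1-n_1|,\qquad\chi=(1-\kappa/\nu)_+,\qquad x=\mathrm{clip}\big((e-e_0)/\rho,\,0,\,1\big).$$
4. Draw and release $\ell\sim\varpi$. For each $z\in\{r_0,r_1,s\}$, put $y=\chi z/S$ and release
$$\tilde y=y+\mathrm{Lap}(1),\qquad\tilde y_{\rm lin}=yx+\mathrm{Lap}(1),\qquad\tilde y_i=y\Lambda_{\ell i}(x)+\mathrm{Lap}(\min\{2^\ell,\nu\})\quad(0\le i<2^\ell).$$

The factor $\chi$ vanishes when the window may have missed the true propensity. Its mean is the known constant $c_0=3\exp(-1)-1$, because $\kappa/\nu$ is Gamma$(2,1)$. Dividing by $c_0$ corrects for these misses exactly.

### 4.3 Answering a Query

Both $nN$ and $nM$ are signed sums of terms $z\,w(e)$, where $w$ is $\omega(e)$, $\omega(e)/e$ or $\omega(e)/(1-e)$. Put $W(x)=w(e_0+\rho x)$, and let $\tilde z$ be $\tilde r_0$, $\tilde r_1$ or $\tilde n_0+\tilde n_1$ as appropriate. Estimate $z\,w(e)$ by

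$$
\widehat f=\tilde z\,w(\tilde e')+\frac S{c_0}\Big[\{W(0)-w(\tilde e')\}\tilde y+\{W(1)-W(0)\}\tilde y_{\rm lin}+\frac1{\varpi_\ell}\sum_i(d_{\ell i}W)\tilde y_i\Big].\tag{1}
$$

Summing over $G$ gives $\widehat N$ and $\widehat M$. Report $\widehat N/\widehat M$ clipped to $[-2,2]$, or $0$ if $\widehat M\le0$.

## 5 Theory: The Minimax Cost of Reuse

### 5.1 Matching Upper and Lower Bounds

**Theorem 1 (Accuracy of the hat release).** For $0<\varepsilon\le1$, Algorithm 1 is $(\varepsilon,0)$-DP. For every $\beta\in[1,2]$, dataset $D$, subgroup $G$ and weight $\omega\in\Omega_\beta$,

$$
M\cdot\big\{\mathbb E(\widehat\tau_{\omega,G}-\tau_{\omega,G}(D))^2\big\}^{1/2}\lesssim\frac{\sqrt{|G|}\,\Gamma_\beta}{n\varepsilon}.
$$

**Theorem 2 (Lower bound for every release).** Under Assumption 1, for every $\beta\in[1,2]$, we have $\mathcal R_\beta\gtrsim\sqrt p\,\Gamma_\beta/(n\varepsilon)$. This remains true if only queries with $M\ge1/8$ are counted.

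Together, the theorems give

$$
\mathcal R_\beta\asymp\frac{\sqrt p}{n\varepsilon}\times
\begin{cases}
m^{3/2-\beta},&1\le\beta<3/2,\\
\log(2m),&\beta=3/2,\\
1,&3/2<\beta\le2.
\end{cases}
$$

*Remark 1 (Interpreting $\Gamma_\beta$).* If $\omega$ is announced, each cell's contributions to $N$ and $M$ have sensitivity $O(1/n)$ by (2) below. The Laplace mechanism then has risk $O(\sqrt p/(n\varepsilon))$, which Step 1 of Appendix A.3 shows is optimal for $\omega\equiv1$. Thus $\Gamma_\beta$ is the cost of leaving the weight open.

*Remark 2 (Two regimes).* For Lipschitz weights, the rate is $p^{2/3}/(n\varepsilon)$ when $\varepsilon\le p^{-1/3}$, and $\sqrt p/(n\varepsilon^{3/2})$ otherwise. The second regime arises because counts are integers: at the scale of one record, a window holds only about $1/\varepsilon$ positions.

### 5.2 Limits of Existing Routes

**Theorem 3 (Synthetic, Gaussian and Laplace releases).** Suppose Assumption 1 holds and $\beta\in[1,2]$.

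**(a)** Let an $(\varepsilon,\delta)$-DP mechanism output one or more synthetic tables or distributions on $[p]\times\{0,1\}\times[-1,1]$. If the analyst evaluates $\tau_{\omega,G}$ on each and averages, then $R\gtrsim p/(n\varepsilon)$, even for $\omega\equiv1$.

**(b)** Let $\delta>0$, and release $(n_{tj},r_{tj})$ with independent Gaussian noise of standard deviation $4\sqrt{\log(1.25/\delta)}/\varepsilon$, as in Asiaee and Aryan. Every post-processing has $R\gtrsim p/(n\varepsilon\log^\beta p)$.

**(c)** Release $(n_{tj},r_{tj})$ with independent Laplace noise of scale $4/\varepsilon$, or its discrete version when outcomes are integers. Every post-processing has $R\gtrsim\sqrt p\,\min\{p^{1/4},1/\varepsilon\}^{2-\beta}/(n\varepsilon)$.

### 5.3 Consequences for Design and Population Effects

**Corollary 1 (Design rule).** Under Assumption 1, some release has risk $o(n^{-1/2})$ over Lipschitz weights if and only if

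$$
n\gg\min\{p^{4/3}\varepsilon^{-2},\ p\,\varepsilon^{-3}\}.
$$

The synthetic route of Theorem 3(a) requires $n\gg p^2\varepsilon^{-2}$.

This follows by comparing the rates above with $n^{-1/2}$. The design rule of Asiaee and Aryan is logarithmic in $p$ because it omits the estimator's stability constant. For this query class, no mechanism achieves that dependence.

**Corollary 2 (Population target).** In Definition 1, let $D$ be an i.i.d. sample from $P$. Evaluate $\tau_{\omega,G}$ and $M$ at $P$, and take the supremum over $P$ with propensities in $[\eta,1-\eta]$. Under Assumption 1, the minimax risk for Lipschitz weights satisfies

$$
\frac{p^{2/3}}{n\varepsilon}\lesssim\mathcal R_1^{\rm pop}\lesssim\frac{p^{2/3}}{n\varepsilon}+\sqrt{\frac pn}.
$$

The two sides match when $n\varepsilon^2\le p^{1/3}$.

## 6 Conclusion

Choosing propensity weights after a private release costs exactly the factor $\Gamma_\beta$, up to constants, and this factor is bounded above smoothness $3/2$. The optimal error is polynomially smaller in $p$ than that of the Gaussian causal workload or of plug-in analysis on synthetic data.

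The results concern partition features, fixed clipping, and the error of each query rather than the maximum error over queries. The constants are not optimized, and we report no experiments. For the population target, we have not determined the rate when $n\varepsilon^2>p^{1/3}$. Sharp dependence on $\eta$, the range $n<4p/\varepsilon$, and weights depending on several estimated scores remain open.

## A Proofs

### A.1 Preliminaries

We use the Laplace mechanism, adaptive composition and group privacy (Dwork and Roth, 2014). Call two laws *$(a,b)$-close* if each gives every event at most $\exp(a)$ times the other's probability, plus $b$. Datasets differing in $h\le1/\varepsilon$ records produce $(h\varepsilon,3h\delta)$-close releases. Any randomness used by the analyst is treated as part of the release.

**Lemma 1 (Propensity stability).** For nonnegative pairs $(n_0,n_1)$ and $(n_0',n_1')$, with $s=n_0+n_1$,

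$$s\,|e(n_0,n_1)-e(n_0',n_1')|\le|n_0-n_0'|+|n_1-n_1'|.$$

*Proof.* The claim is immediate if either pair is zero. Otherwise put $\theta=n_1'/(n_0'+n_1')$. Then $s(n_1/s-\theta)=(1-\theta)(n_1-n_1')-\theta(n_0-n_0')$, and clipping is 1-Lipschitz. ∎

Consequently, if $|z|\le s$ and $w$ is bounded by $C$ and $C$-Lipschitz,

$$
|z\,w(e)-z'w(e')|\le C\big(|z-z'|+|n_0-n_0'|+|n_1-n_1'|\big).\tag{2}
$$

**Lemma 2 (Ratios).** The clipped ratio of Section 4.3 satisfies $M|\widehat\tau-\tau|\le2|\widehat N-N|+8|\widehat M-M|$.

*Proof.* Assume $M>0$. If $\widehat M\ge M/2$, use $\widehat N/\widehat M-\tau=\{\widehat N-N-\tau(\widehat M-M)\}/\widehat M$ and $|\tau|\le2$. Otherwise $M\le2|\widehat M-M|$ and $|\widehat\tau-\tau|\le4$. ∎

**Lemma 3 (Testing).** Let $Q_0,Q_1$ have total variation distance at most $1/2$. If a statistic is within root-mean-square distance $v$ of a constant $\theta_i$ under $Q_i$, for $i=0,1$, then $|\theta_1-\theta_0|\le4v$.

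*Proof.* The midpoint test has two error probabilities, each at most $4v^2/(\theta_1-\theta_0)^2$. Their sum is at least $1/2$. ∎

By Pinsker's inequality, Kullback–Leibler (KL) divergence at most $1/2$ suffices for Lemma 3.

### A.2 Proof of Theorem 1: Accuracy of the Hat Release

**The window.** We always have $S\ge\nu$ and $\nu/2\le S\rho\le4\nu$. The window lies in $[\eta,1-\eta]$ and contains every point of that interval within $2\nu/S$ of $\tilde e$.

If $\chi>0$, then $\kappa<\nu$, so $s\le S$. Lemma 1 also gives $S|e-\tilde e|\le\kappa+\nu\le2\nu$. Hence

$$
\chi>0\quad\Longrightarrow\quad|z|\le s\le S\quad\text{and}\quad e=e_0+\rho x.\tag{3}
$$

In particular, $|y|\le\min\{1,s/S\}$.

**Privacy.** Add or remove one record, which affects one cell. Line 1 has $\ell_1$ sensitivity 3 and privacy loss at most $3/\nu$. Fix its output and the level $\ell$, and mark the neighboring dataset's quantities with a star.

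We have $|\chi-\chi^*|\le1/\nu$ and $|z-z^*|\le1$. If $\chi>0$, then (3) gives $|\chi z-\chi^*z^*|\le S/\nu+1$. The case $\chi^*>0$ is symmetric, and the remaining case is trivial. With Lemma 1, this yields

$$
|y-y^*|\le\frac2\nu,\qquad|y|\,|x-x^*|\le\frac{s|e-e^*|}{S\rho}\le\frac2\nu .
$$

So $(y,yx)$ has $\ell_1$ sensitivity at most $6/\nu$.

The vector $(\Lambda_{\ell i}(x))_i$ has $\ell_1$ norm at most 1 and is $2^{\ell+1}$-Lipschitz in $x$ for that norm. Therefore $(y\Lambda_{\ell i}(x))_i$ has sensitivity at most

$$\min\{2,(2+2^{\ell+2})/\nu\}\le6\min\{2^\ell,\nu\}/\nu.$$

Over the three choices of $z$, line 4 loses at most $36/\nu$. A replacement is one removal and one addition, so its total loss is at most $78/\nu\le\varepsilon$.

**Bias.** On $[\eta,1-\eta]$, each $w$ is bounded and Lipschitz. When $\beta>1$, its derivative is $(\beta-1)$-Hölder. All these constants depend only on $\eta$. Since $\rho\le1$ and $S\rho\le4\nu$,

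$$
S|W(1)-W(0)|\lesssim\nu,\qquad S|d_{\ell i}W|\lesssim\nu2^{-\ell\beta},\qquad S\|W_J-W\|_\infty\lesssim\nu2^{-J\beta}.\tag{4}
$$

Given line 1, the mean of (1) is

$$
\tilde z\,w(\tilde e')+\frac{\chi z}{c_0}\{W_J(x)-w(\tilde e')\}.
$$

The variable $\tilde e'$ is independent of $(\tilde z,\chi)$, and $\mathbb E\tilde z=z=z\,\mathbb E\chi/c_0$. The two terms containing $w(\tilde e')$ therefore cancel in expectation. By (3), $\chi W(x)=\chi w(e)$. Thus (3) and (4) give

$$
|\mathbb E\widehat f-z\,w(e)|\lesssim\nu2^{-J\beta}.\tag{5}
$$

**Variance.** Let $\kappa'$ be the $\ell_1$ norm of the noise in the second copy. Then $\mathbb E\kappa^2=\mathbb E\kappa'^2=6\nu^2$. By Lemma 1,

$$|\tilde z\,w(\tilde e')-z\,w(e)|\lesssim|\tilde z-z|+\kappa'.$$

Also $S\le s+\kappa+\nu$ and $s|\tilde e-\tilde e'|\le\kappa+\kappa'$, so

$$
S|W(0)-w(\tilde e')|\lesssim S\rho+S|\tilde e-\tilde e'|\lesssim\nu+\kappa+\kappa'.
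$$

Given line 1, $\tilde y$ and $\tilde y_{\rm lin}$ have second moments at most 3. For the last term of (1), use (4), the bound $\sum_i|y\Lambda_{\ell i}(x)|\le1$, and the independence of the $2^\ell$ noises. We obtain

$$
\operatorname{Var}\widehat f\lesssim\nu^2\Big(1+\sum_{\ell\le J}\frac{V_\ell}{\varpi_\ell}\Big),\qquad V_\ell=2^{\ell(1-2\beta)}\min\{2^\ell,\nu\}^2 .
$$

For $\ell\le L$, we have $V_\ell\le2^{\ell(3-2\beta)}$. Bound $\varpi_\ell$ below by its first term when $\beta>3/2$, its second when $\beta<3/2$, and its third when $\beta=3/2$. In each case these levels contribute $\lesssim\Gamma_\beta^2$.

Levels $\ell>L$ occur only if $m=1/\varepsilon$, in which case $\nu\le160\cdot2^L$. Then $V_\ell\lesssim2^{L(3-2\beta)}2^{-(\ell-L)}$, and the second term of $\varpi_\ell$ shows that they also contribute $\lesssim\Gamma_\beta^2$.

**Summing over cells.** Our choice of $J$ gives $\sqrt p\,2^{-J\beta}\lesssim\Gamma_\beta$. Indeed, in the first case $\sqrt p\le2^{3(L+1)/2}$, and in the second $2^J\ge\sqrt p$. Cells are independent, so by (5) both $n\widehat N$ and $n\widehat M$ have mean squared error

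$$
\lesssim|G|\nu^2\Gamma_\beta^2+|G|^2\nu^22^{-2J\beta}\lesssim|G|\nu^2\Gamma_\beta^2 .
$$

Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 2: Lower Bound for Every Release

Fix an $(\varepsilon,\delta)$-DP procedure with risk $R$ and release $O$. In every construction, cell $p$ is a *filler*. It holds all remaining records, at least $n/2$ of them, split as evenly as possible between the arms. Its outcomes are zero unless stated otherwise. For $g\in\{\pm1\}^{p-1}$, write $G_g=\{j:g_j=1\}\cup\{p\}$.

**Step 1: Unweighted subgroups.** We first show that

$$
n\varepsilon R\gtrsim\sqrt p.\tag{6}
$$

Let $k=\lfloor1/\varepsilon\rfloor$ and $a\in\{\pm1\}^{p-1}$. Give cell $j<p$ exactly $k$ treated records with outcome $a_j$ and $k$ controls with outcome 0.

For $\omega\equiv1$ and subgroup $G_g$, the mass $M\ge1/2$ does not depend on $a$, and $N=(2k/n)\sum_{g_j=1}a_j$. The answers for $G_g$ and $G_{-g}$ therefore give an estimate $F_g$ of $\langle g,a\rangle$ with root-mean-square error at most $nR/k$.

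Put $\widehat a_j=\mathbb E_g[g_jF_g]$, with $g$ uniform. Bessel's inequality gives $\mathbb E\|\widehat a-a\|_2^2\le(nR/k)^2$.

Flipping $a_j$ produces $(1,3k\delta)$-close releases. For uniform $a$, the sign of $\widehat a_j$ is thus wrong with probability at least $(1-3k\delta)/4\ge1/5$. Hence $(nR/k)^2\ge(p-1)/5$, which proves (6).

This settles the cases $\beta>3/2$ and $L=0$. In Steps 3–5, assume $\beta\le3/2$ and $L\ge1$.

**Step 2: Datasets with varying propensities.** Take an even integer $K$ and integers $h\ge1$ and $p'\le p-1$. Put $H=Kh$, and suppose $2Hp'\le n/2$. Let $\mathbb G=\{0,1/K,\dots,1\}$.

For $x\in\mathbb G^{p'}$, the dataset $D_x$ gives cell $j\le p'$ exactly $2H$ records, of which $H/2+Hx_j$ are treated, with $Y=T$. All other records are in the filler. Thus $e_j=1/4+x_j/2$, and one grid step changes $h$ records.

**Lemma 4.** Let $\omega\in\Omega_\beta$ take values in $[1/4,3/4]$, and let $p\in G$. On every $D_x$, the release yields an estimate of $\sum_{j\in G,\,j\le p'}\omega(1/4+x_j/2)$ with root-mean-square error at most $8nR/H$.

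*Proof.* The sum equals $nN/(2H)$. Here $M=N+M_0$, where the filler's contribution $M_0\ge1/8$ does not depend on $x$. Since $N\le3/8$, we have $\tau\in[0,3/4]$.

On that interval, $N=M_0\tau/(1-\tau)$ is a $16M_0$-Lipschitz function of $\tau$. Applying this function to $\widehat\tau$ clipped to $[0,3/4]$ estimates $N$ with error at most $16R$, because $M_0\le M$. ∎

For the rest of this proof take $K=2^L$, $h=\lfloor1/(K\varepsilon)\rfloor$ and $p'=p-1$. Then $K^3\le p$ and $1/(2\varepsilon)\le H\le1/\varepsilon$. One grid step produces $(1/K,\delta_1)$-close releases, where $\delta_1=3h\delta$.

**Step 3: A perturbation that the release barely detects.** Let $\xi_{\ell i}$ be independent uniform signs, for $\ell<L$ and $i<2^\ell$. Define a signed measure of total mass zero on $\mathbb G$ by

$$
\mu_\xi(F)=\sum_{\ell<L}\sum_i2^{\ell/2}\xi_{\ell i}\,d_{\ell i}F.
$$

Each point has absolute mass at most $\sum_{\ell<L}2^{\ell/2}\le3\sqrt K$. Let $\lambda$ be uniform on $\mathbb G$. For $0\le b\le1/(6K^{3/2})$, we then have $b|\mu_\xi|\le\lambda$ pointwise.

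Let $\Delta F\in\mathbb R^K$ be the vector of successive increments of $F$. Then $2^{\ell/2}d_{\ell i}F$ is $\sqrt K/2$ times an orthonormal Haar coefficient of $\Delta F$. Bessel's inequality gives

$$
\mathbb E_\xi\,\mu_\xi(F)^2\le\frac K4\|\Delta F\|_2^2.\tag{7}
$$

**Lemma 5.** Let $(f_x)_{x\in\mathbb G}$ be probability densities with consecutive members $(1/K,\delta_1)$-close. Put $\bar f=\sum_x\lambda(x)f_x$. There is $\mathcal I(\xi)\ge0$, with $\mathbb E_\xi\mathcal I\le36$, such that for every $\xi$ and every $0\le b\le1/(6K^{3/2})$,

$$
\int\frac{b^2\mu_\xi(f)^2}{\bar f}\le2b^2\mathcal I(\xi)+4K\delta_1 .
$$

*Proof.* Split each increment as $f_{i/K}-f_{(i-1)/K}=u_i+v_i$. Here $u_i$ is the increment truncated to magnitude $\{\exp(1/K)-1\}\min\{f_{i/K},f_{(i-1)/K}\}$. Closeness gives $\int|v_i|\le2\delta_1$. So $\zeta=\sum_i|v_i|$ has integral at most $2K\delta_1$.

Iterating along the grid gives $f_x\le3(f_{x'}+\zeta)$ for all $x,x'$, and hence $f_x\le3(\bar f+\zeta)$. On the set $A=\{\zeta\le\bar f\}$, it follows that $|u_i|\le12\bar f/K$.

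Summation by parts gives

$$\mu_\xi(f)=\sum_i\mu_\xi([i/K,1])(u_i+v_i).$$

Let $U_\xi$ be the part involving the $u_i$. Since $b|\mu_\xi|\le\lambda$, we have $|b\mu_\xi(f)-bU_\xi|\le\zeta$. By (7), $\mathbb E_\xi U_\xi^2\le36\bar f^2$ on $A$. Set $\mathcal I(\xi)=\int_AU_\xi^2/\bar f$.

On $A$, the integrand in the lemma is at most $2b^2U_\xi^2/\bar f+2\zeta$. Off $A$, it is at most $\bar f\le\zeta$, because $|b\mu_\xi(f)|\le\bar f$. Integrating proves the claim. ∎

For each cell $j$ and each value of the other coordinates $x_{-j}$, apply Lemma 5 to the release densities as $x_j$ varies. Let $\bar{\mathcal I}(\xi)$ be the average of $\mathcal I(\xi)$ over uniform $j$ and $x_{-j}\sim\lambda^{\otimes(p'-1)}$. It does not depend on $b$, and $\mathbb E_\xi\bar{\mathcal I}\le36$.

**Step 4: A weight aligned with the perturbation.** Let $B(x)=16x^2(1-x)^2$ on $[0,1]$ and zero elsewhere. Define

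$$
\psi_\ell(x)=\sum_i\xi_{\ell i}B(2^\ell x-i),\qquad w_\xi=\frac12+c_\beta\sum_{\ell\in\mathcal L}2^{-\ell\beta}\psi_\ell .
$$

Take $\mathcal L=\{L-1\}$ if $\beta=1$, and $\mathcal L=\{0,\dots,L-1\}$ otherwise.

We have $|\psi_\ell|\le1$ and $|\psi_\ell'|\le4\cdot2^\ell$, and $\psi_\ell'$ is $32\cdot4^\ell$-Lipschitz. For $1<\beta\le3/2$, splitting the sum at $2^\ell=1/|x-x'|$ gives

$$
\sum_\ell2^{-\ell\beta}\min\{8\cdot2^\ell,\ 32\cdot4^\ell|x-x'|\}\lesssim|x-x'|^{\beta-1}.
$$

Hence, for a small enough $c_\beta>0$, every $\omega_\xi(e)=w_\xi(2e-1/2)$ belongs to $\Omega_\beta$ and takes values in $[1/4,3/4]$.

Products of distinct signs have mean zero, and $d_{\ell i}B(2^\ell\cdot-i)=1$. Therefore

$$
\Theta:=\mathbb E_\xi\,\mu_\xi(w_\xi)=c_\beta\sum_{\ell\in\mathcal L}2^{\ell(3/2-\beta)}\gtrsim\Gamma_\beta .
$$

By averaging, some $\xi$ satisfies $\mu_\xi(w_\xi)\ge\frac\Theta2\{1+\bar{\mathcal I}(\xi)/36\}$. Fix this $\xi$ and set

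$$
b=\frac1{15\sqrt p}\{1+\bar{\mathcal I}(\xi)/36\}^{-1/2}.
$$

Since $K^3\le p$, this $b$ is allowed in Lemma 5. Moreover,

$$
b\,\mu_\xi(w_\xi)\ge\frac{\Theta}{30\sqrt p},\qquad2pb^2\bar{\mathcal I}(\xi)\le0.32.\tag{8}
$$

**Step 5: A random subgroup.** Draw $g$ uniformly. Under $H_1$, draw the $x_j$ independently from $\lambda+bg_j\mu_\xi$. Under $H_0$, draw them independently from $\lambda$. In both cases the data are $D_x$ and the analyst sees $(g,O)$.

The law of $(g,O)$ under $H_0$ is the product of its marginals under $H_1$. Their KL divergence is therefore the mutual information $I(g;O)$ under $H_1$. The pairs $(g_j,x_j)$ are independent, and $O$ depends on $g$ only through $x$. Hence

$$
I(g;O)=\sum_jI(g_j;O\mid g_{<j})\le\sum_jI(g_j;O\mid x_{-j}).
$$

Given $x_{-j}$ and $g_j$, the release has density $\bar f+bg_j\mu_\xi(f)$. Bound each KL divergence by the chi-square divergence. Lemma 5, (8) and Assumption 1 then give

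$$
I(g;O)\le2pb^2\bar{\mathcal I}(\xi)+4pK\delta_1\le0.32+12p\delta/\varepsilon\le1/2 .
$$

Apply Lemma 4 to the queries $(\omega_\xi,G_g)$ and $(\omega_\xi,G_{-g})$. It gives an estimate of $Z=\sum_jg_jw_\xi(x_j)$ with error at most $16nR/H$.

The variable $Z$ has mean 0 under $H_0$ and mean $p'b\,\mu_\xi(w_\xi)$ under $H_1$. Its variance is at most $p$ under both. Lemma 3 and (8) yield

$$
\frac{p'\Theta}{30\sqrt p}\le4\Big(\frac{16nR}H+\sqrt p\Big).
$$

By (6), the right side is $\lesssim n\varepsilon R$. Thus $R\gtrsim\sqrt p\,\Gamma_\beta/(n\varepsilon)$. Every query used has $M\ge1/8$. ∎

### A.4 Proof of Corollary 2: Population Target

**Upper bound.** By (2), the sample and population values of $N$ and $M$ differ by at most a constant times the $\ell_1$ error of the normalized workload. Its $4p$ coordinates have total variance at most $2/n$, so that error has second moment at most $8p/n$. Add the bounds on $\widehat N$ and $\widehat M$ from Appendix A.2, use $\Gamma_1\lesssim p^{1/6}$, and apply Lemma 2.

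**Lower bound.** We use a sampling argument of the kind in Karwa and Vadhan (2018). Suppose $P$ and $P'$ have total variation distance $\alpha$. Fix all records but one, and let $F$ be the probability of an output event as a function of that record. Then

$$
PF-P'F\le\alpha(\sup F-\inf F)\le\alpha\{2\varepsilon\,P'F+\delta\}.
$$

Iterating over the $n$ records shows that the releases are $(2\varepsilon n\alpha,\,3n\alpha\delta)$-close whenever $2\varepsilon n\alpha\le1$.

Now replace the datasets of Appendix A.3 by populations. Each cell $j<p$ has mass $2H/n$, with $H=k=1/(2\varepsilon)$, and has the same propensities and outcomes as before. The filler has propensity $1/2$.

A flip in Step 1 has $\alpha=H/n$, and a grid step has $\alpha=H/(nK)$. These give the closeness bounds used there, with $h=H/K$, which need not be an integer. The restriction $K\le1/\varepsilon$ therefore disappears. Steps 1–5 apply with $L=\lfloor\log_2p^{1/3}\rfloor$ and give $R\gtrsim p^{2/3}/(n\varepsilon)$. ∎

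### A.5 Proof of Theorem 3: Synthetic, Gaussian and Laplace Releases

**(a) Synthetic data.** For any table or distribution, put

$$
\alpha_j=\frac1n\Big(2s_j+\frac{r_{1j}}{e_j}-\frac{r_{0j}}{1-e_j}\Big)\in[0,4s_j/n].
$$

Then $\tau_{1,G}+2\ge\sum_{j\in G}\alpha_j$, with equality for $G=[p]$.

Let $k=\lfloor1/\varepsilon\rfloor$, $p'=p-1$ and $a\in\{0,1\}^{p'}$. Cell $j<p$ has $k$ controls with outcome 1 and $k$ treated records with outcome $2a_j-1$. In the filler, set $Y=1-2T$. The true values are $\alpha_j=4ka_j/n$ for $j<p$, and $\alpha_p=0$.

Let $A_j(a)$ be the expected synthetic value of $\alpha_j$, averaged over the released tables. The subgroup $G_0=\{j:a_j=0\}\cup\{p\}$ has true effect $-2$ and $M\ge1/2$. The queries $G_0$ and $[p]$ therefore give

$$
\sum_{j\in G_0}A_j(a)\le2R,\qquad\sum_{j\le p}A_j(a)\ge\frac{4k}n\sum_ja_j-R .
$$

If $a'$ is obtained from $a$ by setting $a_j=0$, group privacy gives $A_j(a)\le3A_j(a')+12k\delta$. For uniform $a$, it follows that $\mathbb E\sum_{j\notin G_0}A_j(a)\le6R+6kp'\delta$.

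Combining these inequalities gives $9R\ge2kp'(1-3n\delta)/n\gtrsim p/(n\varepsilon)$.

**A weight for (b) and (c).** Use the datasets $D_x$ of Step 2, with $G=[p]$ and

$$
\omega(e)=\frac12+\frac{K^{-\beta}}{40}\cos\{\pi K(2e-1/2)\}.
$$

Differentiation shows that $\omega\in\Omega_\beta$. On the grid, it equals $1/2+K^{-\beta}(-1)^{Kx}/40$. Each grid step moves a cell's vector $(n_0,n_1,r_0,r_1)$ by $h(-1,1,0,1)$.

**(b) Gaussian noise.** Take $K=2\lceil\log p\rceil$, $h=\lfloor1/\varepsilon\rfloor$ and $p'=\lfloor(p-1)/K\rfloor\ge1$. Draw the $Kx_j$ independently from Binomial$(K,1/2)$, conditioned to be even under $H_0$ and odd under $H_1$.

Let $\varphi$ be the standard normal density and $\sigma$ the noise standard deviation, and put $a=\sqrt3h/\sigma$. Along the direction of motion, the two release densities of a cell differ by $2^{1-K}$ times a $K$th finite difference of $\varphi$ with step $a$. Their total variation distance is at most

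$$
2^{-K}a^K\|\varphi^{(K)}\|_1\le(a/2)^K\sqrt{K!}\le(a\sqrt K/2)^K .
$$

The first inequality uses the fact that the $K$th Hermite polynomial has second moment $K!$.

Since $K\le2\log(1.25/\delta)$, we have $a\sqrt K/2\le\sqrt6/8<\exp(-1)$. The distance is thus at most $p^{-2}$ per cell and $1/p$ in total.

The sum in Lemma 4 is constant under each hypothesis, and its two values differ by $p'K^{-\beta}/20$. Lemmas 3 and 4 give $R\gtrsim p'Kh/(nK^\beta)\gtrsim p/(n\varepsilon\log^\beta p)$.

**(c) Laplace noise.** The workload has $\ell_1$ sensitivity 4, so this release is $\varepsilon$-DP and (6) applies. Let $K$ be the largest even integer not exceeding $\min\{p^{1/4},1/\varepsilon\}$. If no positive such integer exists, (6) suffices. Otherwise take $h=\lfloor1/(K\varepsilon)\rfloor$ and $p'=p-1$.

Let $\lambda$ now give mass $1/(2K)$ to the endpoints of $\mathbb G$ and $1/K$ to its other points. Fix a cell's output. Let $F(x)$ be its likelihood, extended by the same formula to $x\in[0,1]$, and put $\bar f=\sum_x\lambda(x)F(x)$.

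The function $\log F$ is concave and piecewise linear, with slopes of magnitude at most $3H\varepsilon/4\le1$. Hence $\max F\le3\bar f$. The derivative $F'=F\cdot(\log F)'$ has total variation at most $3\max F\le9\bar f$. Therefore

$$
\Big|\sum_x\lambda(x)(-1)^{Kx}F(x)\Big|=\frac1{2K}\Big|\sum_{Kx\text{ odd}}\{F(x-1/K)-2F(x)+F(x+1/K)\}\Big|\le\frac{9\bar f}{2K^2}.
$$

Put $\gamma=K^2/(7\sqrt p)\le1$. Draw the $x_j$ independently, from $\lambda$ under $H_0$ and from $\lambda(x)\{1+\gamma(-1)^{Kx}\}$ under $H_1$. The last display bounds the total KL divergence by $p\{9\gamma/(2K^2)\}^2\le1/2$.

The means of the sum in Lemma 4 differ by $p'\gamma K^{-\beta}/40$, and its standard deviation is at most $\sqrt p$. Lemmas 3 and 4, followed by (6), give

$$
\sqrt p\,K^{2-\beta}\lesssim n\varepsilon R+\sqrt p\lesssim n\varepsilon R .
$$

This proves (c). ∎
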